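\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tO}{\widetilde{O}}

\title{Learning Multiclass Single-Index Models with an Unknown Link\\
in Time Polynomial in the Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Isotron of Kalai and Sastry (COLT '09) learns a binary single-index model in polynomial time, under any covariate distribution and without knowing the link. With $k$ classes, existing guarantees either cost exponentially in $k$ or assume a known basis for the inverse link. We remove this obstacle for the classical model of multiclass choice, in which the label maximizes a linear score plus independent noise. The $k$ noise distributions are unknown and may all differ. If the link is $L$-Lipschitz at the observed scores, our algorithm learns the class probabilities to $\ell_1$ error $\eps$ at a cost whose dependence on $k$ is $k^{\poly(L/\eps)}$, even for adversarial covariates.

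We then show that this type of bound cannot be avoided. Under the sparse noisy XOR assumption, no efficient learner succeeds with $f(L,\eps)\cdot\poly(k)$ examples, for any function $f$. Two natural families of links escape the lower bound. For identically distributed noise, not knowing the link costs a number of examples that is polylogarithmic in $k$ at fixed $L$ and $\eps$. For separable links, a nonparametric family containing softmax and sparsemax, learning is fully polynomial.
\end{abstract}

\section{Introduction}

A linear classifier turns scores into probabilities through a link function, and the link is usually chosen for convenience. For binary labels, the choice is unnecessary. Kalai and Sastry \cite{KS09} showed that if $\E[y\mid x]=u(\theta^\top x)$ for an unknown monotone Lipschitz function $u$, then this conditional mean can be learned in polynomial time under any distribution on the unit ball. Their result has since been sharpened and made robust in several ways \cite{KKKS11,GGKS23,HTY25}.

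Much less is known for $k$ classes. The counterpart of a monotone function is the gradient of a convex function on $\R^k$. As Agarwal, Kakade, Karampatziakis, Song, and Valiant \cite{AKKSV14} point out, this class suffers from the curse of dimensionality. Their multiclass version of the Isotron therefore assumes that the inverse link lies in the span of a known finite basis. Without such an assumption, the available guarantees discretize the probability simplex and are exponential in $k$ \cite{HTY26}.

However, the links that arise in applications have structure. In the \emph{random utility model} \cite{Thu27,McF74}, each class receives its score plus an independent noise term, and the largest total wins. Gumbel noise gives softmax and Gaussian noise gives the probit. Leaving the noise distribution unspecified gives a semiparametric model that goes back to Manski \cite{Man75}. For $k=2$, it is the model of Kalai and Sastry. For larger $k$, each class probability depends on all the scores, and the inverse link has no closed form in general.

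This leads to two questions.
\begin{enumerate}[label=(Q\arabic*)]
\item\label{q1} Can a random utility model with unknown independent noise be learned in time polynomial in the number of classes, with no distributional assumption on the covariates?
\item\label{q2} Can the cost be polynomial in all parameters at once, as it is for two classes?
\end{enumerate}

We answer \ref{q1} positively, for every fixed accuracy and Lipschitz constant. We answer \ref{q2} negatively under a standard hardness assumption: the degree of the polynomial in $k$ has to grow. In the language of approximation algorithms, the problem has a polynomial-time approximation scheme, but no efficient one. We also identify two broad families of links for which the degree is an absolute constant.

\subsection{Background: Links and the Learning Problem}

Let $k\ge2$, let $\Delta\subset\R^k$ be the probability simplex, and identify label $j$ with the basis vector $e_j$. A \emph{link} is a map $U:\R^k\to\Delta$ such that $U(z)$ is a subgradient at $z$ of a convex function $\Phi:\R^k\to\R$. We call $\Phi$ the \emph{potential}.

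\begin{definition}[Random Utility Links]
Let $\xi$ be a random vector in $\R^k$. Let $U_j(z)$ be the probability that $j$ maximizes $z_j+\xi_j$, with ties going to the least index. This is a link with potential
\[
\Phi(z)=\E\Big[\max_j(z_j+\xi_j)-\max_j\xi_j\Big].
\]
The noise is \emph{independent} if the $\xi_j$ are independent. It is \emph{conditionally i.i.d.}\ if they are independent and identically distributed given some latent variable.
\end{definition}

The quantity inside the expectation is bounded by $\|z\|_\infty$, so the noise need not have moments. It need not have a density either.

\begin{definition}[Separable Links]\label{def:sep}
Let $u_1,\dots,u_k:\R\to[0,\infty)$ be continuous and nondecreasing with $\sum_ju_j(0)=1$. The associated \emph{separable} link is $U_j(z)=u_j(z_j-\tau(z))$, where $\tau(z)\in[-\|z\|_\infty,\|z\|_\infty]$ is chosen so that the coordinates sum to one.
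\end{definition}

Separable links arise from additive perturbed utility \cite{FIS15}. They include softmax and sparsemax \cite{MA16}. We give their potential in Section~\ref{sec:sep}.

\begin{definition}[Learning with an Unknown Link]\label{def:learn}
Fix a family of links and parameters $R\ge1$, $L\ge2$, and $\eps\in(0,1]$. Nature fixes a link $U$ in the family and a vector $\theta_\star\in\R^d$ with $\|\theta_\star\|_2\le R$. In round $t$, Nature adaptively chooses and reveals a matrix $X_t\in\R^{k\times d}$ whose rows have Euclidean norm at most one. The scores $z_t=X_t\theta_\star$ must satisfy $\|z_t\|_\infty\le1$ and
\begin{equation}\label{eq:lip}
\|U(z_t+\delta)-U(z_t)\|_1\le L\|\delta\|_\infty\qquad\text{for all }\delta\in\R^k.
\end{equation}
The Learner predicts $\hat p_t\in\Delta$ and then sees a label $y_t$ drawn from $U(z_t)$. An algorithm \emph{learns the family with $T$ examples} if, whatever Nature does,
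\[
\frac1T\,\E\sum_{t=1}^T\|\hat p_t-U(z_t)\|_1^2\le\eps^2.
\]
\end{definition}

The usual multiclass model $z_j=w_j^\top x$ with $\|w_j\|_2,\|x\|_2\le1$ is the case $X=I_k\otimes x^\top$ and $R=\sqrt k$. If the $X_t$ are i.i.d., then by Jensen's inequality the average $\hat p$ of the Learner's $T$ prediction rules satisfies
\begin{equation}\label{eq:batch}
\E\|\hat p(X)-U(X\theta_\star)\|_1^2\le\eps^2
\end{equation}
on a fresh $X$. Our upper bounds hold in the online setting, and our lower bound holds even for the batch goal \eqref{eq:batch}. Running times count operations on real numbers.

\paragraph{The Lipschitz Constant.} Suppose that the $\xi_j$ are independent with hazard rates at most $\kappa$, meaning that $\Pr[\xi_j>t+a]\ge e^{-\kappa a}\Pr[\xi_j>t]$ for all $t$ and all $a\ge0$. Conditioning on the other coordinates shows that class $j$ wins by more than $2\|\delta\|_\infty$ with probability at least $e^{-2\kappa\|\delta\|_\infty}U_j(z)$. So the perturbation $\delta$ changes the winner with probability at most $2\kappa\|\delta\|_\infty$, and \eqref{eq:lip} holds with $L=4\kappa$ for every $k$. This covers Gumbel, logistic, Laplace, and Student noise. Noiseless classification with margin $\gamma$ satisfies \eqref{eq:lip} with $L=4/\gamma$. For lighter tails, $L$ can grow with $k$ (as $\sqrt{\log k}$ for standard Gaussian noise), and our bounds grow accordingly.

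\subsection{Contributions and Techniques}

Throughout, $\tO$ hides factors polylogarithmic in $L/\eps$.

\paragraph{Polynomial Dependence on the Number of Classes.} Our first result addresses \ref{q1}.

\begin{theorem}[Informal]\label{thm:informal}
Each of the following families of links can be learned with the stated number $T$ of examples, in time $\poly(k,d,T)$.
\begin{itemize}
\item (Independent noise) $T=R^2\cdot k^{\tO(L^3/\eps^6)}$.
\item (Conditionally i.i.d.\ noise) $T=O(R^2L^2/\eps^4)+\big(\ln(kL/\eps)\big)^{O(L/\eps^2)}$.
\item (Separable links) $T=O\big(R^2L^2/\eps^4+kL^3\ln(kL/\eps)/\eps^6\big)$.
\end{itemize}
\end{theorem}

To our knowledge, no distribution-free guarantee with running time subexponential in $k$ was previously available for unknown independent noise.

The algorithm estimates neither $\theta_\star$ nor the link. It produces forecasts $p$ whose errors are uncorrelated with the test $X\theta_\star-U^{-1}(p)$, and monotonicity then forces the forecasts to be accurate. The difficulty is to find a small linear space, chosen before seeing any data, that contains an approximate inverse of \emph{every} link in the family.

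We build this space in two steps. First, we show that for arbitrary independent noise, the potential is within $\beta$ of a minimum of $\exp(O(\beta^{-1}\log^2(1/\beta)))$ additively separable functions. This number does not depend on $k$ or on the noise. Once the right function is selected, the link can be inverted one coordinate at a time. Second, we show that the selection can be made by drawing $\poly(1/\beta)$ classes \emph{from the forecast itself}. The inverse link is therefore approximated by a lookup table indexed by short tuples of classes, and the test is linear in the entries of the table.

The same forecasts have a guarantee without any model for the labels. After postprocessing, they compete with the best bounded linear scores under the matching loss of every link in the family (Theorem~\ref{thm:reduction}(a)).

\paragraph{A Computational Barrier.} Our second result addresses \ref{q2}.

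\begin{theorem}[Informal]
Assume that sparse noisy XOR is hard. There is no function $f$ and constant $C$ such that independent noise can be learned from $f(L,\eps)\,k^C$ examples in time polynomial in $k$. This holds even when the scores are known.
\end{theorem}

The proof constructs $r$ pairs of distributions with a parity property. If one distribution is selected from each pair and a value is drawn from each, then the law of the winner depends only on the parity of the $r$ selections.

Our two bounds determine the qualitative dependence on $k$, but they do not determine the optimal exponent as a function of $L$ and $\eps$. We also leave open whether i.i.d.\ noise admits a fully polynomial algorithm.

\subsection{Related Work}

\paragraph{Single-Index Models.} Correlating residuals with the inverse link is the main step in the analysis of the Isotron \cite{KS09,KKKS11}. Agarwal et al.\ \cite{AKKSV14} carry this idea to $k$ classes when a basis for the inverse is given. Our structural results supply such a basis, approximately, for whole nonparametric families. The LegendreTron \cite{LWPN23} fits a multiclass link with a convex neural network. General algorithms for multi-index models, such as \cite{DKM26}, rely on structured covariate distributions. In econometrics, semiparametric multinomial choice has been approached through the maximum score criterion \cite{Man75} and through cyclic monotonicity \cite{SSS18}. That literature aims to identify and estimate $\theta_\star$. We aim to predict, and we assume no identifiability.

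\paragraph{Calibration and Omniprediction.} Gopalan et al.\ \cite{GHKRW23} show that calibration and multiaccuracy control all matching losses. This principle is applied to binary single-index models in \cite{GGKS23,HTY25}, and identity \eqref{eq:identity} below is its vector form. The multiclass omnipredictor of Hu, Tian, and Yang \cite{HTY26} handles general links with roughly $\eta^{-(k+1)}$ examples at excess loss $\eta$. Gopalan, Hu, and Rothblum \cite{GHR24} achieve calibration against Lipschitz functions of one projection of the forecast, in time polynomial in $k$ at fixed accuracy. Our bound has a similar shape but concerns a different family of tests.

\paragraph{Approximation and Hardness Techniques.} Decoupling a product by a tangent bound is a standard step in variational inference \cite{JGJS99}. Choosing a few global parameters from a random sample is familiar from online allocation \cite{DH09}. Random constraint satisfaction has been used to prove hardness of improper learning in \cite{DLS13,DV21}. The cancellation in our construction uses the Prouhet--Thue--Morse signs \cite{AS99}.

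\paragraph{Forecasting against a Class of Tests.} We use the reduction of Farina and Perdomo \cite{FP26}, which obtains vector-valued multicalibration from a no-regret learner over tests and a solver for \emph{expected variational inequalities} \cite{FH21,ZAT25}. Finite classes of tests were handled earlier in \cite{NRRX25}. It matters here that the solver accepts arbitrary bounded operators, since our tests are neither monotone nor continuous. On the simplex, the following standard solver is enough.

\begin{fact}\label{fact:evi}
Let $S:\Delta\to[-G,G]^k$ and $\eta>0$. With $n=\lceil2G^2\ln k/\eta^2\rceil$ evaluations of $S$, one can compute a distribution $\cD$ on at most $n$ points of $\Delta$ such that $\E_{p\sim\cD}[S(p)^\top(y-p)]\le\eta$ for every $y\in\Delta$.
\end{fact}

Indeed, run Hedge for $n$ steps, giving it the gain vector $S(p_i)$ when it plays $p_i$. Its regret is at most $G\sqrt{2n\ln k}$ \cite[Theorem 2.2]{CL06}, so the uniform distribution on its iterates works.

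\section{Learning from Approximate Inverses, and Approximate Inverses from Separable Envelopes}

This section contains two general reductions. The first shows that a family of links is learnable if its members have approximate inverses of a common tabular form. The second constructs such inverses. Section~\ref{sec:apps} applies them to the three families of Theorem~\ref{thm:informal}.

\subsection{Reducing Learning to Approximate Inversion}

Let $\cB=[-2,2]^k$. For a potential $\Phi$, a forecast $p\in\Delta$, and a point $\zeta\in\R^k$, define
\[
\Omega(p)=\max_{z\in\cB}\{p^\top z-\Phi(z)\},\qquad
\gap(p,\zeta)=\Omega(p)-p^\top\zeta+\Phi(\zeta).
\]
The gap is convex in $\zeta$ and nonnegative on $\cB$. It vanishes at any $\zeta\in\cB$ with $U(\zeta)=p$.

\begin{definition}[Summaries and Approximate Inverses]
A \emph{summary} consists of a set $\cC$ of $Q$ \emph{cells} and, for each $p\in\Delta$ and $j\in[k]$, a probability distribution $\pi_j(p)$ on $\cC$. A \emph{table} $v\in[-4,4]^{\cC}$ defines a map $g_v:\Delta\to\R^k$ by
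\[
g_v(p)_j=\E_{c\sim\pi_j(p)}[v(c)].
\]
The table is an \emph{$\eta$-inverse} for $\Phi$ if $\gap(p,g_v(p))\le\eta$ for all $p\in\Delta$.
\end{definition}

The algorithm knows the summary. The $\eta$-inverse depends on the unknown link and appears only in the analysis. All summaries in this paper can be evaluated in time $\poly(k,Q)$.

Let $\cW=\{\theta:\|\theta\|_2\le R\}\times[-4,4]^{\cC}$, and let $\rho=\sqrt{R^2+16Q}$ be its Euclidean radius. For $w=(\theta,v)\in\cW$, define the test $h_w(X,p)=X\theta-g_v(p)$, which is linear in $w$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.} Forecasting with an unknown link.

\smallskip
Set $w_1=0$. For $t=1,\dots,T$:
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item Receive $X_t$. Using Fact~\ref{fact:evi} with $G=R+4$, find $\cD_t$ such that
\[
\E_{p\sim\cD_t}\big[h_{w_t}(X_t,p)^\top(y-p)\big]\le\eta\qquad\text{for all }y\in\Delta.
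\]
\item Predict $\hat p_t=\E_{p\sim\cD_t}[p]$ and receive $y_t$.
\item Let $f_t(w)=\E_{p\sim\cD_t}[h_w(X_t,p)^\top(y_t-p)]$. Let $w_{t+1}$ be the Euclidean projection of $w_t+\frac{\rho}{\sqrt{8T}}\nabla f_t$ onto $\cW$.
\end{enumerate}
\end{minipage}}
\end{center}

Write $\ell_\Phi(z,y)=\Phi(z)-y^\top z$ for the matching loss of $\Phi$.

\begin{theorem}\label{thm:reduction}
Let $T\ge8(R^2+16Q)/\eta^2$. Algorithm 1 has the following guarantees for every potential $\Phi$ that has an $\eta$-inverse $v$.
\begin{enumerate}[label=(\alph*)]
\item For arbitrary labels, and every $\theta$ with $\|\theta\|_2\le R$ and $X_t\theta\in\cB$ for all $t$,
\[
\frac1T\sum_{t=1}^T\E_{p\sim\cD_t}\big[\ell_\Phi(g_v(p),y_t)-\ell_\Phi(X_t\theta,y_t)\big]\le3\eta.
\]
\item In the setting of Definition~\ref{def:learn}, if the link has potential $\Phi$, then
\[
\frac1T\,\E\sum_{t=1}^T\|\hat p_t-U(z_t)\|_1^2\le6L\eta.
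\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first bound every test, as in \cite{FP26}. The two blocks of $\nabla f_t$ are the expectations of $X_t^\top(y_t-p)$ and $-\sum_j(y_{t,j}-p_j)\pi_j(p)$. Each has Euclidean norm at most $2$, because $\|y_t-p\|_1\le2$. Hence projected gradient ascent has regret at most $\rho\sqrt{8T}\le\eta T$ \cite{Zin03}. Step 1 ensures that $f_t(w_t)\le\eta$. Therefore
\begin{equation}\label{eq:tests}
\sum_{t=1}^Tf_t(w)\le2\eta T\qquad\text{for all }w\in\cW.
\end{equation}
Next, expanding the definitions shows that for all $z,g\in\R^k$ and $p,y\in\Delta$,
\begin{equation}\label{eq:identity}
\ell_\Phi(g,y)-\ell_\Phi(z,y)+\gap(p,z)=\gap(p,g)+(z-g)^\top(y-p).
\end{equation}
Take $g=g_v(p)$, $z=X_t\theta$, and $y=y_t$, and apply \eqref{eq:tests} with $w=(\theta,v)$. This gives
\begin{equation}\label{eq:master}
\frac1T\sum_{t=1}^T\E_{p\sim\cD_t}\Big[\ell_\Phi(g_v(p),y_t)-\ell_\Phi(X_t\theta,y_t)+\gap(p,X_t\theta)\Big]\le3\eta.
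\end{equation}
Part (a) follows because the gap is nonnegative on $\cB$.

For part (b), take $\theta=\theta_\star$ and let $\mu_t=U(z_t)$. Given the past and $X_t$, the distribution $\cD_t$ is fixed and $y_t$ has mean $\mu_t$. Since $\mu_t$ is a subgradient at $z_t$, we have $\ell_\Phi(g,\mu_t)\ge\ell_\Phi(z_t,\mu_t)$ for every $g$. Taking expectations in \eqref{eq:master} thus yields
\[
\frac1T\,\E\sum_{t=1}^T\E_{p\sim\cD_t}[\gap(p,z_t)]\le3\eta.
\]
It remains to bound the gap from below. By \eqref{eq:lip},
\[
\Phi(z_t+\delta)-\Phi(z_t)=\int_0^1U(z_t+a\delta)^\top\delta\,da\le\mu_t^\top\delta+\frac L2\|\delta\|_\infty^2.
\]
Choose $\delta=L^{-1}\|p-\mu_t\|_1\,\mathrm{sign}(p-\mu_t)$. Then $\|\delta\|_\infty\le2/L\le1$, so $z_t+\delta\in\cB$, and
\[
\gap(p,z_t)\ge p^\top\delta-\Phi(z_t+\delta)+\Phi(z_t)\ge\frac{\|p-\mu_t\|_1^2}{2L}.
\]
Jensen's inequality passes from $p\sim\cD_t$ to its mean $\hat p_t$.
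\end{proof}

For the remainder of the upper bounds, we fix
\begin{equation}\label{eq:params}
\eta=\frac{\eps^2}{6L},\qquad\beta=\frac{\eta}{19}.
\end{equation}
Suppose that one summary with $Q$ cells provides a $19\beta$-inverse for every link in a family. By Theorem~\ref{thm:reduction}(b), the family is then learnable in time $\poly(k,d,T)$ with
\begin{equation}\label{eq:T}
T=O\big((R^2+Q)L^2/\eps^4\big)
\end{equation}
examples.

\subsection{Approximate Inverses from Separable Envelopes}

We begin by discretizing the coordinates of a forecast. Let $\bar p_j$ be the largest number not exceeding $p_j$ in the set $\{0\}\cup\{(\beta/k)(1+\beta)^i:i=0,1,\dots\}$. Then $0\le p_j-\bar p_j\le\beta/k+\beta p_j$. Writing $J$ for the number of values that $\bar p_j$ can take, we have
\begin{equation}\label{eq:round}
\|p-\bar p\|_1\le2\beta,\qquad J=O\big(\beta^{-1}\ln(k/\beta)\big).
\end{equation}

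\begin{definition}[Separable Envelope]
A \emph{separable envelope} of $\Phi$ is a family of functions
\[
\Phi_a(\zeta)=c_a+\sum_{j=1}^k\varphi_{a,j}(\zeta_j),\qquad a\in A,
\]
where $c_a\in\R$ and each $\varphi_{a,j}:[-2,2]\to[0,\infty]$ is lower semicontinuous with $\varphi_{a,j}(-2)=0$, such that:
\begin{enumerate}[label=(E\arabic*)]
\item $\Phi(\zeta)\le\Phi_a(\zeta)$ for all $a\in A$ and $\zeta\in\cB$;
\item for each $\zeta\in\cB$, some $a\in A$ satisfies $\Phi_a(\zeta)\le\Phi(\zeta)+\beta$.
\end{enumerate}
Its \emph{size} is $|A|$. It is \emph{symmetric} if $\varphi_{a,j}$ does not depend on $j$.
\end{definition}

The functions $\varphi_{a,j}$ need not be convex. For $q\in[0,1]$, let
\[
\omega_{a,j}(q)=\max_{x\in[-2,2]}\{qx-\varphi_{a,j}(x)\},
\]
and fix a maximizer $x_{a,j}(q)$, which exists by semicontinuity. The function $\omega_{a,j}$ is convex and satisfies $|\omega_{a,j}(q)|\le2q$. Hence its slope from the origin,
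\[
\lambda_{a,j}(q)=\omega_{a,j}(q)/q\quad\text{for }q>0,\qquad\lambda_{a,j}(0)=-2,
\]
is nondecreasing with values in $[-2,2]$. For each $a\in A$, define a candidate inverse and its value by
\[
\zeta^a(p)=\big(x_{a,j}(\bar p_j)\big)_{j\in[k]},\qquad
V_a(p)=-c_a+\E_{I\sim p}\big[\lambda_{a,I}(\bar p_I)\big].
\]
The candidate is computed one coordinate at a time. Its value is a constant plus the mean of a bounded function of a single class drawn from $p$. The next lemma shows that any candidate of nearly maximal value is a good inverse.

\begin{lemma}\label{lem:select}
For every $p\in\Delta$, the supremum $V^*(p)=\sup_{b\in A}V_b(p)$ is finite. Moreover, for every $a\in A$,
\[
\gap(p,\zeta^a(p))\le V^*(p)-V_a(p)+17\beta.
\]
\end{lemma}

\begin{proof}
Fix $p$ and omit it from the notation. Let
\[
W_a=\max_{\zeta\in\cB}\{\bar p^\top\zeta-\Phi_a(\zeta)\}=-c_a+\sum_j\bar p_j\lambda_{a,j}(\bar p_j).
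\]
The maximum is attained at $\zeta^a$. By \eqref{eq:round}, we have $|V_a-W_a|\le4\beta$, and $|(p-\bar p)^\top\zeta|\le4\beta$ for all $\zeta\in\cB$. Using (E1),
\[
p^\top\zeta^a-\Phi(\zeta^a)\ge\bar p^\top\zeta^a-\Phi_a(\zeta^a)-4\beta=W_a-4\beta\ge V_a-8\beta.
\]
In particular, $V^*\le\Omega(p)+8\beta$. Now let $\zeta^\circ$ attain $\Omega(p)$, and let $b$ be the index given by (E2) for $\zeta^\circ$. Then
\[
V^*\ge W_b-4\beta\ge\bar p^\top\zeta^\circ-\Phi_b(\zeta^\circ)-4\beta\ge\Omega(p)-9\beta.
\]
Combining the last two displays proves the claim.
\end{proof}

We give two ways to select a candidate from little information about $p$.

\begin{proposition}[Selection by Sampling]\label{prop:sample}
Let $N\ge1$ and $m=\lceil32\ln(2N)/\beta^2\rceil$. There is a summary with $(kJ)^{m+1}$ cells for which every potential with a separable envelope of size at most $N$ has an $18\beta$-inverse.
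\end{proposition}

\begin{proof}
Draw $I_1,\dots,I_m$ independently from $p$, and let $\pi_j(p)$ be the law of
\[
\big((j,\bar p_j),\,(I_1,\bar p_{I_1}),\dots,(I_m,\bar p_{I_m})\big).
\]
This summary does not depend on the potential. Given an envelope, let $\hat a$ maximize
\[
\widehat V_a=-c_a+\frac1m\sum_{i=1}^m\lambda_{a,I_i}(\bar p_{I_i}),
\]
with ties broken in a fixed order. The index $\hat a$ is determined by the last $m$ pairs of the cell. Give the cell the table value $x_{\hat a,j}(\bar p_j)$. Then $g_v(p)=\E[\zeta^{\hat a}(p)]$.

Each $\widehat V_a$ has mean $V_a(p)$, and its summands lie in $[-2,2]$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
\[
\E\max_a|\widehat V_a-V_a(p)|\le\sqrt{8\ln(2N)/m}\le\beta/2.
\]
Hence $\E[V^*(p)-V_{\hat a}(p)]\le\beta$. By convexity of the gap and Lemma~\ref{lem:select},
\[
\gap(p,g_v(p))\le\E\big[\gap(p,\zeta^{\hat a}(p))\big]\le18\beta.\qedhere
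\]
\end{proof}

For a symmetric envelope, the identities of the classes are irrelevant. Monotonicity of the slopes then removes the dependence on the size of the envelope.

\begin{proposition}[Selection by Quantiles]\label{prop:quantile}
There is a summary with $(\ln(k/\beta))^{O(1/\beta)}$ cells for which every potential with a symmetric separable envelope, of any size, has a $19\beta$-inverse.
\end{proposition}

\begin{proof}
Let $n=\lceil4/\beta\rceil$. For $u\in(0,1]$, let $q(u)$ be the least $q$ with $\Pr_{I\sim p}[\bar p_I\le q]\ge u$. Let $\pi_j(p)$ be the point mass at
\[
\big(\bar p_j,\,q(1/n),\,q(2/n),\dots,q(1)\big).
\]
The quantiles are sorted, so the number of cells is at most
\[
J\binom{J+n}{n}\le J\big(e(1+J/n)\big)^n=(\ln(k/\beta))^{O(1/\beta)}.
\]

Write $\lambda_a$ and $x_a$ for the slope and maximizer, now chosen independently of $j$. We have $V_a(p)=-c_a+\int_0^1\lambda_a(q(u))\,du$, and the integrand is nondecreasing with values in $[-2,2]$. So the Riemann sum $\widehat V_a=-c_a+\frac1n\sum_{i=1}^n\lambda_a(q(i/n))$ satisfies
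\[
V_a(p)\le\widehat V_a\le V_a(p)+4/n\le V_a(p)+\beta.
\]
For each quantile vector that occurs, fix $\hat a$ with $\widehat V_{\hat a}\ge\sup_a\widehat V_a-\beta$. Then $V_{\hat a}(p)\ge V^*(p)-2\beta$. Give the cell the table value $x_{\hat a}(\bar p_j)$, so that $g_v(p)=\zeta^{\hat a}(p)$, and apply Lemma~\ref{lem:select}.
\end{proof}

\section{Algorithmic Implications for Unknown Links}\label{sec:apps}

We now prove the three parts of Theorem~\ref{thm:informal}. The main work is to construct a small envelope for independent noise.

\subsection{Independent Noise}

Let the $\xi_j$ be independent with distribution functions $F_j$. For $\zeta\in\cB$, the winning utility $\max_j(\zeta_j+\xi_j)$ has distribution function
\[
G_\zeta(t)=\prod_{j=1}^kF_j(t-\zeta_j).
\]
Set $G_-(t)=G_0(t-2)$ and $G_+(t)=G_0(t+2)$, so that $G_-\le G_\zeta\le G_+$. We will repeatedly use the identity
\begin{equation}\label{eq:shift}
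\int_\R\big(f(t+a)-f(t)\big)\,dt=a\big(f(\infty)-f(-\infty)\big),
\end{equation}
valid for bounded nondecreasing $f$ and $a\ge0$. For example, $\int(G_+-G_-)=4$. By Fubini's theorem,
\begin{equation}\label{eq:phi}
\Phi(\zeta)=\int_\R\big(G_0(t)-G_\zeta(t)\big)\,dt.
\end{equation}

The classes interact only through the single monotone function $G_\zeta$. We decouple them by guessing this function. For $a,b\ge0$, let $D(a,b)=a\ln(a/b)-a+b\in[0,\infty]$, with $D(0,b)=b$ and $D(a,0)=\infty$ for $a>0$.

\begin{lemma}\label{lem:decouple}
Let $H$ be measurable with $G_-\le H\le G_+$. Define
\[
c_H=\int_\R\Big(G_0-H+H\ln\frac{H}{G_+}\Big)dt,\qquad
\varphi_{H,j}(x)=\int_\R H(t)\ln\frac{F_j(t+2)}{F_j(t-x)}\,dt,
\]
where the logarithmic terms are zero wherever $H(t)=0$. Then $|c_H|\le8$. Each $\varphi_{H,j}:[-2,2]\to[0,\infty]$ is lower semicontinuous and vanishes at $-2$. Finally, for all $\zeta\in\cB$,
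\[
c_H+\sum_{j=1}^k\varphi_{H,j}(\zeta_j)=\Phi(\zeta)+\int_\R D\big(H(t),G_\zeta(t)\big)\,dt.
\]
\end{lemma}

\begin{proof}
We have $|G_0-H|\le G_+-G_-$ and $0\le H\ln(G_+/H)\le G_+-H\le G_+-G_-$. So the integral defining $c_H$ converges absolutely, and $|c_H|\le8$.

Wherever $H(t)>0$, we have $G_+(t)>0$ and thus $F_j(t+2)>0$. The integrand of $\varphi_{H,j}$ is therefore well defined and nonnegative, and it vanishes at $x=-2$. It is lower semicontinuous in $x$ because distribution functions are upper semicontinuous. Fatou's lemma transfers this property to $\varphi_{H,j}$.

Since $G_+(t)=\prod_jF_j(t+2)$, the following identity holds for every $t$, with both sides possibly infinite:
\[
G_0-G_\zeta+D(H,G_\zeta)=\Big(G_0-H+H\ln\frac{H}{G_+}\Big)+\sum_{j=1}^kH\ln\frac{F_j(t+2)}{F_j(t-\zeta_j)}.
\]
Integrate it and use \eqref{eq:phi}.
\end{proof}

Every guess $H$ thus gives a separable upper bound on $\Phi$. It remains to show that few guesses are needed. The noise may be spread over an arbitrarily long interval, so we discretize the quantiles of $G_\zeta$, and we use the fact that $D$ is quadratic near the diagonal.

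\begin{lemma}\label{lem:net}
For any $k$ and any independent noise, $\Phi$ has a separable envelope of size $N$, where $\ln N=O(\beta^{-1}\ln^2(1/\beta))$.
\end{lemma}

\begin{proof}
Let $\alpha=\beta/9$ and $n=\lceil\alpha^{-1}\ln(1/\alpha)\rceil$. Define levels $\nu_i=(1-\alpha)^i$ for $i\in[n]$, so that $\nu_n\le\alpha$. For $\zeta\in\cB$, let
\[
t_i(\zeta)=\min\{t:G_\zeta(t)\ge\nu_i\}.
\]
Since $G_-\le G_\zeta\le G_+$, we have $|t_i(\zeta)-t_i(0)|\le2$. Round $t_i(\zeta)$ up to the nearest point $\tau_i$ of $t_i(0)+\alpha\mathbb Z$, and set
\[
H(t)=\max\big(\{G_-(t)\}\cup\{\nu_i:\tau_i\le t\}\big).
\]
Then $G_-\le H\le G_\zeta$. As $\zeta$ ranges over $\cB$, at most $(4/\alpha+2)^n$ functions $H$ arise. These index our envelope. By Lemma~\ref{lem:decouple}, condition (E1) holds, and (E2) follows once we show that $\int D(H,G_\zeta)\le9\alpha$ for the function $H$ built from $\zeta$.

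Fix $t$, and write $G=G_\zeta(t)$ and $\widetilde G=G_\zeta(t-\alpha)$. If $G=0$, then $D(H,G)=0$. Otherwise, the inequality $\ln x\le x-1$ gives
\[
D(H,G)\le\frac{(G-H)^2}{G}\le G-H.
\]

Suppose first that $\widetilde G\ge\alpha$. Let $\nu_i$ be the largest level not exceeding $\widetilde G$, so that $\nu_i\ge(1-\alpha)\widetilde G$. We have $t_i(\zeta)\le t-\alpha$, hence $\tau_i\le t$ and $H\ge(1-\alpha)\widetilde G$. It follows that $G-H\le(G-\widetilde G)+\alpha G$, and so
\[
D(H,G)\le(G-\widetilde G)\,\frac{G-H}{G}+\alpha(G-H)\le(G-\widetilde G)+\alpha(G_+-G_-).
\]

Suppose instead that $\widetilde G<\alpha$. Then
\[
D(H,G)\le G-G_-=(G-\widetilde G)+(\widetilde G-G_-)\le(G-\widetilde G)+\min(G_+,\alpha)-\min(G_-,\alpha).
\]

In every case, $D(H,G)$ is at most the sum of the three nonnegative functions
\[
G-\widetilde G,\qquad\alpha(G_+-G_-),\qquad\min(G_+,\alpha)-\min(G_-,\alpha).
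\]
By \eqref{eq:shift}, their integrals are $\alpha$, $4\alpha$, and $4\alpha$.
\end{proof}

This yields our first main result. We state it in a form that also allows correlation through a discrete latent variable.

\begin{theorem}\label{thm:indep}
Random utility links with independent noise can be learned with
\[
T=R^2\cdot k^{\tO(L^3/\eps^6)}
\]
examples, in time $\poly(k,d,T)$. More generally, if the law of the noise is a mixture of at most $M$ product distributions, the same holds with exponent $\tO(ML^3/\eps^6)$.
\end{theorem}

\begin{proof}
The potential of a mixture is the corresponding convex combination of the potentials of its components. Apply Lemma~\ref{lem:net} to each component, and take that convex combination of one envelope function per component, in all possible ways. This gives a separable envelope of size at most $N^M$.

Proposition~\ref{prop:sample} now applies with $m=O(M\beta^{-3}\ln^2(1/\beta))$. Since $k\ge2$, we have $J\le k^{O(\ln(1/\beta))}$. By \eqref{eq:params}, the number of cells is $Q=(kJ)^{m+1}=k^{\tO(ML^3/\eps^6)}$. The claim follows from \eqref{eq:T}.
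\end{proof}

\subsection{Conditionally I.I.D.\ Noise}

This family contains i.i.d.\ noise with an unknown law. It also contains arbitrary mixtures of such models, for example softmax with a random temperature whose distribution is unknown.

\begin{theorem}\label{thm:iid}
Random utility links with conditionally i.i.d.\ noise can be learned with
\[
T=O(R^2L^2/\eps^4)+\big(\ln(kL/\eps)\big)^{O(L/\eps^2)}
\]
examples, in time $\poly(k,d,T)\le\poly(k,d,R)\cdot\exp(\tO(L/\eps^2))$.
\end{theorem}

\begin{proof}
Let $Z$ be the latent variable, and use a superscript $Z$ for objects defined from the conditional law of the noise. Then $\Phi=\E[\Phi^Z]$. For $a\in\cB$, apply Lemma~\ref{lem:decouple} conditionally on $Z$ with $H=G^Z_a$, and take expectations. We obtain
\[
\Phi_a(\zeta):=\E[c^Z_H]+\sum_{j=1}^k\E\big[\varphi^Z_{H,j}(\zeta_j)\big]=\Phi(\zeta)+\E\int_\R D(G^Z_a,G^Z_\zeta)\,dt.
\]
The constant term is finite. The summands are nonnegative, vanish at $-2$, and are lower semicontinuous by Fatou's lemma. They do not depend on $j$, because the conditional distribution functions $F^Z_j$ coincide. Moreover, $\Phi_a\ge\Phi$ on $\cB$, with equality at $\zeta=a$. Thus $(\Phi_a)_{a\in\cB}$ is a symmetric separable envelope.

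Proposition~\ref{prop:quantile} and \eqref{eq:T} give the bound on $T$. For the running time, use $x^n\le n!\,e^x$ with $x=\ln(k/\beta)$ and $n=O(1/\beta)$. This shows that $Q\le k\cdot\exp(\tO(L/\eps^2))$.
\end{proof}

\subsection{Separable Links}\label{sec:sep}

For separable links, no selection step is needed.

\begin{theorem}\label{thm:sep}
Separable links can be learned with
\[
T=O\big(R^2L^2/\eps^4+kL^3\ln(kL/\eps)/\eps^6\big)
\]
examples, in time $\poly(k,d,R,L,1/\eps)$. For the subfamily with $u_1=\dots=u_k$, the factor $k$ in front of $L^3$ can be dropped.
\end{theorem}

\begin{proof}
Let $\psi_j(x)=\int_0^xu_j$, and define the convex function
\[
\Phi(z)=\min_{\tau\in\R}\Big\{\tau+\sum_j\psi_j(z_j-\tau)\Big\}.
\]
The derivative in $\tau$ vanishes at the point $\tau(z)$ of Definition~\ref{def:sep}, so the minimum is attained there. Summing the tangent inequalities for $\psi_j$ at $z_j-\tau(z)$, and using $\sum_jU_j(z)=1$, shows that $U(z)$ is a subgradient of $\Phi$ at $z$.

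Let $\pi_j(p)$ be the point mass at $(j,\bar p_j)$, so that $Q=kJ$. As the table value, take a maximizer $g_j$ of $\bar p_jx-\psi_j(x)$ over $x\in[-4,4]$. Fix $\zeta\in\cB$ and put $x_j=\zeta_j-\tau(\zeta)\in[-4,4]$. Taking $\tau=0$ in the definition of $\Phi(g)$, and then using \eqref{eq:round} twice,
\begin{align*}
p^\top g-\Phi(g)&\ge\sum_j\big(\bar p_jg_j-\psi_j(g_j)\big)-8\beta
\ge\sum_j\big(\bar p_jx_j-\psi_j(x_j)\big)-8\beta\\
&\ge\sum_j\big(p_jx_j-\psi_j(x_j)\big)-16\beta=p^\top\zeta-\Phi(\zeta)-16\beta.
\end{align*}
So the table is a $16\beta$-inverse, and \eqref{eq:T} applies. If all the $u_j$ are equal, the cell need not record $j$, and $Q=J$.
\end{proof}

\section{The Necessity of a Growing Exponent}

In Theorems~\ref{thm:iid} and~\ref{thm:sep}, the exponent of $k$ is an absolute constant. We now show that this is impossible in the setting of Theorem~\ref{thm:indep}, even when the scores are known and all noise densities are at most $2$.

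An \emph{$r$-XOR sample} on $n$ variables consists of a uniformly random tuple $(i_1,\dots,i_r)$ of distinct indices in $[n]$ and a sign $b$. In the \emph{planted} case, the samples share a uniformly random secret $s\in\{\pm1\}^n$, and $b$ equals $s_{i_1}\cdots s_{i_r}$, flipped independently with probability $1/4$. In the \emph{null} case, $b$ is an independent uniform sign.

\begin{assumption}[Sparse Noisy XOR]\label{ass:xor}
For every $C$ there is an $r\ge3$ such that no randomized polynomial-time algorithm, given $n^C$ $r$-XOR samples, distinguishes the planted case from the null case with advantage $1/10$ for all large $n$.
\end{assumption}

This is a weak form of the sparse learning parity with noise assumption \cite{Ale03,ABW10}. The problem is believed to be hard with up to roughly $n^{r/2}$ samples, in line with lower bounds for statistical algorithms and for the sum-of-squares hierarchy \cite{FPV15,KMOW17}.

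\subsection{A Contest That Reveals Only a Parity}

\begin{lemma}\label{lem:dice}
For every $r\ge3$, there are distributions $F_{l,\sigma}$ on $[0,1]$, indexed by $l\in[r]$ and $\sigma\in\{\pm1\}$, with densities at most $2$ and the following property. For any signs $\sigma_1,\dots,\sigma_r$, if $\xi_l\sim F_{l,\sigma_l}$ are independent, then
\[
\Pr[\xi_l\text{ is the largest}]=\frac1r+\gamma_l\,\sigma_1\cdots\sigma_r.
\]
Here the $\gamma_l$ are rational numbers with $\sum_l\gamma_l=0$, $|\gamma_l|\le1/(2r)$, and $|\gamma_1|\ge2^{-r^3}$.
\end{lemma}

\begin{proof}
Let $K=2^{r(r-1)}$. Write each $a\in\{0,\dots,K-1\}$ in binary, and split its digits into $r-1$ groups of $r$ digits. For $l<r$, let $\chi_l(a)\in\{\pm1\}$ be $-1$ raised to the sum of the digits in group $l$. Let $\chi_r=\chi_1\cdots\chi_{r-1}$, and write $\chi_S=\prod_{l\in S}\chi_l$.

We have $\chi_{[r]}=1$. If $S$ is a nonempty proper subset of $[r]$, then $\chi_S$ is the parity of at least $r$ digits. A polynomial $P(a)$ of degree less than $r$ is a sum of monomials, each involving fewer than $r$ digits. Hence
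\begin{equation}\label{eq:prouhet}
\sum_{a=0}^{K-1}\chi_S(a)P(a)=0\qquad\text{whenever }\emptyset\ne S\ne[r]\text{ and }\deg P<r.
\end{equation}

Let $\phi_1(x)=x(1-x)^2$, and let $\phi_l(x)=x(1-x)$ for $l\ge2$. These functions vanish at $0$ and $1$, and they satisfy $|\phi_l'|\le1$ on $[0,1]$. Define
\[
F_{l,\sigma}\Big(\frac{a+x}{K}\Big)=\frac{a+x+\sigma\chi_l(a)\phi_l(x)}{K},\qquad x\in[0,1].
\]
This is a continuous distribution function on $[0,1]$, with density $1+\sigma\chi_l(a)\phi_l'(x)\in[0,2]$. The probability that $\xi_l$ is the largest equals
\[
K^{-r}\sum_{a=0}^{K-1}\int_0^1\big(1+\sigma_l\chi_l(a)\phi_l'(x)\big)\prod_{i\ne l}\big(a+x+\sigma_i\chi_i(a)\phi_i(x)\big)\,dx.
\]
Expand this expression in the signs. The coefficient of $\prod_{i\in S}\sigma_i$ has the form $\sum_a\chi_S(a)P(a)$ with $\deg P\le r-1$. By \eqref{eq:prouhet}, only $S=\emptyset$ and $S=[r]$ contribute. The first coefficient is $\int_0^1t^{r-1}dt=1/r$. The second is
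\[
\gamma_l=K^{1-r}\int_0^1\phi_l'(x)\prod_{i\ne l}\phi_i(x)\,dx.
\]
These numbers are rational and satisfy $|\gamma_l|\le K^{1-r}\le1/(2r)$. They sum to zero because the winning probabilities sum to one. Finally, evaluating two Beta integrals gives
\[
K^{r-1}\gamma_1=\int_0^1x^{r-1}(1-x)^r(1-3x)\,dx=-\frac{r-1}{2r+1}\cdot\frac{1}{r\binom{2r}{r}}.
\]
For $r\ge3$, it follows that $|\gamma_1|\ge2^{-r(r-1)^2}/(4r\cdot4^r)\ge2^{-r^3}$.
\end{proof}

\subsection{Reducing Sparse Noisy XOR to Learning}

\begin{theorem}\label{thm:hard}
Under Assumption~\ref{ass:xor}, there is no function $f$, constant $C$, and learner with both of the following properties.
\begin{enumerate}[label=(\alph*)]
\item For all $L$ and $\eps$, it achieves \eqref{eq:batch} for random utility links with independent noise from $f(L,\eps)\,k^C$ i.i.d.\ examples.
\item For each fixed $L$ and $\eps$, the learner and its output predictor run in time polynomial in $k$.
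\end{enumerate}
This holds even when $d=R=1$ and $\theta_\star=1$ is known.
\end{theorem}

\begin{proof}
Suppose that such a learner exists, and take $C$ to be an integer. Let $r$ be given by Assumption~\ref{ass:xor} for the exponent $C+1$. Set $L=8r$ and $\eps=2^{-r^3-1}$.

\emph{The instance.} There are $k=rn$ classes, indexed by pairs $(l,i)\in[r]\times[n]$. Given a secret $s$, class $(l,i)$ has the noise distribution $F_{l,s_i}$ from Lemma~\ref{lem:dice}. To a tuple $(i_1,\dots,i_r)$, associate the column $X\in\{\pm1\}^k$ that equals $1$ on the $r$ \emph{active} classes $(l,i_l)$ and $-1$ elsewhere. The scores are $z=X$. The noise lies in $[0,1]$, so the winner is always active. By Lemma~\ref{lem:dice},
\begin{equation}\label{eq:hardlink}
U_{(l,i_l)}(X)=\frac1r+\gamma_l\,s_{i_1}\cdots s_{i_r}.
\end{equation}

We check \eqref{eq:lip}. It is trivial when $\|\delta\|_\infty\ge1/2$. For smaller $\delta$, the winner is still active, and it can change only if the two largest active noise values are within $2\|\delta\|_\infty$. Each density is at most $2$, so a union bound over the identity of the winner shows that this event has probability at most $4r\|\delta\|_\infty$. Hence $\|U(X+\delta)-U(X)\|_1\le8r\|\delta\|_\infty$.

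\emph{The distinguisher.} Convert an XOR sample $(i_1,\dots,i_r,b)$ into an example by forming $X$ and drawing the label $(l,i_l)$ with probability $1/r+2\gamma_lb$. By Lemma~\ref{lem:dice}, these numbers form a probability distribution. In the planted case, the conditional mean of $2b$ is $s_{i_1}\cdots s_{i_r}$, so the label has exactly the law \eqref{eq:hardlink}.

For large $n$, we have $f(L,\eps)(rn)^C+1\le n^{C+1}$. We can therefore run the learner on converted samples and keep one fresh sample $(i_1,\dots,i_r,b)$, with column $X$. Let $\hat b$ be the sign of $(\hat p(X)_{(1,i_1)}-1/r)/\gamma_1$. Set $\hat b=1$ if this quantity is zero, or if no prediction is produced within the time bound. Accept if $\hat b=b$.

In the null case, $b$ is independent of $\hat b$, so we accept with probability $1/2$. In the planted case, $\hat b\ne s_{i_1}\cdots s_{i_r}$ implies $\|\hat p(X)-U(X)\|_1\ge|\gamma_1|\ge2\eps$. By \eqref{eq:batch} and Markov's inequality, this happens with probability at most $1/4$. The flip of $b$ is independent of $\hat b$, so we accept with probability at least $\frac34\cdot\frac34+\frac14\cdot\frac14=\frac58$. The advantage is at least $1/8$, up to a negligible loss from sampling with finitely many random bits. This contradicts Assumption~\ref{ass:xor}.
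\end{proof}

\begin{remark}
The obstruction is computational. For fixed $r$, the hard family has at most $2^n$ members, so a number of examples linear in $k$ suffices given unlimited time. The obstruction also does not come from measuring $L$ only at the observed scores. The same union bound shows that the hard links satisfy \eqref{eq:lip} at every point of $\R^k$ with $L=8k$. The proof therefore rules out a $\poly(k,L,1/\eps)$-time learner for globally Lipschitz links as well. Thus random utility with independent noise and separable links, two standard generalizations of softmax, differ in complexity: by Theorem~\ref{thm:sep}, the second has a fully polynomial learner, while under Assumption~\ref{ass:xor} the first does not.
\end{remark}

\end{document}
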